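# Stable Matching with Contracts: Infinitely Many Maximal Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a many-to-one market with contracts, workers and firms form the two sides of a bipartite multigraph. Each worker strictly ranks its edges, and each firm strictly ranks the sets of edges it could sign. We study the classes of firm preferences that contain the substitutable ones and guarantee a stable matching. Without parallel edges there is only one such class. We show that with parallel edges there are infinitely many maximal ones, so no weakest sufficient condition on individual firms exists. For every prime $p$ we obtain such a class, defined by linear systems over $GF(p)$, that strictly contains the preferences that are observably substitutable across workers. For any positive integers $n_1,\dots,n_r$ we construct $r$ firms such that a nonempty subfamily, together with arbitrary substitutable firms, guarantees a stable matching if and only if the corresponding integers have a common prime factor. We also characterize the firms that never destroy such a guarantee, and show that finding a stable matching can be PPAD-hard where it holds.

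**MSC subject classification.** Primary: 91B68. Secondary: 06A07, 55M20, 68Q17.

**Key words.** Stable matching, contract, substitutability, maximal domain, linear system, fixed point.

## 1 Introduction

Let $G=(W\cup F,E)$ be a bipartite graph in which parallel edges are allowed. The vertices in $W$ are *workers*, those in $F$ are *firms*, and the edges are *contracts*. We write $\delta(v)$ for the set of edges at $v$, and assume that it is nonempty. A *matching* is a set of edges with at most one edge at each worker.

Each worker $w$ has a strict linear order $\prec_w$ on $\delta(w)$, best edge first, and prefers every edge to being unmatched. (An outside option is modeled by a private firm.) Each firm $f$ has a strict linear order on the matchings contained in $\delta(f)$, and $C_f(X)$ denotes its best matching in a set $X\subseteq\delta(f)$. We call $G$ together with these orders a *market*.

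For a matching $M$ and a set $X\subseteq E$, let $D(X,M)$ consist of the edges $e\in X$ whose worker is unmatched by $M$ or weakly prefers $e$ to its edge in $M$. We call $M$ *stable* if
$$C_f(D(\delta(f),M))=M\cap\delta(f)\qquad\forall f\in F.$$
This is the model of Hatfield and Milgrom [16].

If every firm has *unit demand*, that is, never chooses more than one edge, then a market is a bipartite preference system, and Gale and Shapley [9] proved that it has a stable matching. For simple bipartite graphs, Rothblum [21] described the stable matchings by a linear system, which Király and Pap [19] showed to be totally dual integral. Chen, Ding, Hu and Zang [4] proved a converse: on an arbitrary simple graph, this system defines an integral polytope exactly when it is totally dual integral, and exactly when the preference system has a bipartite representation. Thus a single structural property accounts for the good behavior of unit-demand agents. The present paper keeps the graph bipartite, allows general preferences, and asks whether a single property of firms accounts for the existence of stable matchings.

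From now on a *firm* means a set $\delta(f)$, split into *blocks* of parallel edges, with a strict order on its matchings, taken up to isomorphism. A firm is *substitutable* if $X-C_f(X)\subseteq X'-C_f(X')$ whenever $X\subseteq X'$. The following theorem goes back to Kelso and Crawford [18].

**Theorem 1.1** (Fleiner [8], Hatfield–Milgrom [16]) *Every market in which all firms are substitutable has a stable matching.*

An *existence domain* is a class $\mathfrak D$ of firms that contains all substitutable firms, such that every market with firms from $\mathfrak D$ has a stable matching. A finite list of firms is *safe* if every market formed by its members and any number of substitutable firms has a stable matching. In both definitions the workers and their preferences are arbitrary. For simple graphs, substitutability is the property we are looking for.

**Theorem 1.2** (Hatfield–Kojima [12]) *A safe firm without parallel edges is substitutable.*

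The same conclusion was asserted for all firms in [16], and was refuted in [12]. Non-substitutable preferences also turned out to occur in practice [22]. This started a search for the weakest condition that guarantees stability, which produced bilateral substitutability [13], substitutable completability [14], and the following common generalization.

Suppose that edges are offered to $f$ one at a time, each by a worker who is unmatched in the choice of $f$ from the earlier offers. Call $f$ *persistent* if, in every such sequence, an unmatched worker stays unmatched until its own next offer. In [15] this is called observable substitutability across doctors.

**Theorem 1.3** (Hatfield–Kominers–Westkamp [15]) *The persistent firms form an existence domain.*

It is also shown in [15] that persistence is the limit of the cumulative offer process, the algorithm behind these results. To our knowledge, it has remained open whether there is a largest existence domain. See [25] for a recent discussion, and [10] for a maximal domain theorem on the weaker notion of pairwise stability.

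To state our results we need some notation. A *ranking* $\prec$ of a firm $f$ is a choice of a linear order on each of its blocks. A set $X\subseteq\delta(f)$ is *initial* if it meets each block in an initial segment, and $\mathcal A(f,\prec)$ is the lattice of initial sets. A matching $M\subseteq X$ is *$X$-stable* if $C_f(D(X,M))=M$. For such $M$, let $Y(X,M)$ be obtained from $X$ by deleting the last edge of $X$ in every block that $M$ meets. We call $(X,Y(X,M))$ a *state*. One may think of $X$ as the offers made, and of $Y$ as the offers that the workers have left behind.

The states form a poset $\mathcal S(f,\prec)$ under componentwise inclusion. We call $f$ *monotone* if, for every ranking, there is an isotone (order-preserving) map $X\mapsto (X,Y)$ from $\mathcal A(f,\prec)$ to $\mathcal S(f,\prec)$. For firms without parallel edges this is substitutability. Every persistent firm is monotone (Lemma 2.3).

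A chain of states is *spanning* if every initial segment of every block, including the empty one, is the intersection of that block with the first coordinate of some member of the chain. Put $d=|\delta(f)|$ and fix a maximal chain $X_0\subset\dots\subset X_d$ of initial sets. Take one unknown $\lambda(c)$ for each chain $c$ of $d+1$ states, and write $[c:c']=(-1)^i$ if $c'$ arises from $c$ by deleting its $i$th member. Consider the linear system
$$\sum_{c\supset c'}[c:c']\,\lambda(c)=0\qquad\text{for every spanning chain } c' \text{ of } d \text{ states},\tag{1.1}$$
$$\sum\{\lambda(c): c\text{ has first coordinates }X_0,\dots,X_d\}=1.\tag{1.2}$$
For a prime $p$, we call $f$ *$p$-essential* if, for every ranking, this system has a solution over $GF(p)$. Let $\mathfrak D_p$ be the class of $p$-essential firms. The main result of this paper is the following.

**Theorem 1.4** *For every prime $p$, the class $\mathfrak D_p$ is an existence domain that contains all monotone firms. Moreover, for any positive integers $n_1,\dots,n_r$ there are firms $f_1,\dots,f_r$ such that, for every nonempty $J\subseteq\{1,\dots,r\}$, the following statements are equivalent:*

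- (i) *$\gcd(n_j:j\in J)>1$;*
- (ii) *the firms $f_j$, $j\in J$, all belong to $\mathfrak D_p$ for some prime $p$;*
- (iii) *the firms $f_j$, $j\in J$, belong to a common existence domain; and*
- (iv) *the list $(f_j:j\in J)$ is safe.*

**Corollary 1.5** *There are infinitely many maximal existence domains, and finitely many existence domains cannot cover their union. For distinct primes $p$ and $q$, no existence domain contains both $\mathfrak D_p$ and $\mathfrak D_q$.*

We add three remarks. First, the integers $6,10,15$ give three firms any two of which are compatible, in any number of copies, while the three together are not. More generally, every finite simplicial complex is the pattern of compatibility of some firms: assign distinct primes to the facets, and let $n_j$ be the product of the primes of the facets containing $j$.

Second, the use of fixed points for stable matchings is due to Feder [7], Subramanian [24], Adachi [1] and Fleiner [8], and homological fixed point theorems for posets are due to Baclawski and Björner [2]. The clash of two primes in a product space is an old idea, found in Pontryagin's surfaces [20] and in Holsztyński's work on universal mappings [17]. The main new step is Lemma 3.1. It builds an arbitrary Boolean correspondence into one firm with strict preferences, in such a way that no preferences of the workers make the firm behave worse than the correspondence.

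Third, we do not claim that $\mathfrak D_p$ is itself maximal, and we do not list all maximal domains. We can, however, determine exactly which firms are compatible with every safe list.

**Theorem 1.6** *For any firm $f$, the following statements are equivalent:*

- (i) *$f$ is monotone;*
- (ii) *adding $f$ to any safe list gives a safe list; and*
- (iii) *the pair $(f,f')$ is safe for every safe firm $f'$.*

For persistent firms, a stable matching is found after at most $|E|$ offers. Our last theorem shows that the domains $\mathfrak D_p$ are strictly larger, and that they admit no polynomial-time algorithm unless PPAD does. For hardness results in other models with guaranteed existence, see Csáji [5].

**Theorem 1.7** *There is a firm $f^*$ that belongs to $\mathfrak D_p$ for every prime $p$ and is not monotone. Finding a stable matching is PPAD-hard in markets whose firms are copies of $f^*$ and substitutable firms with at most three edges.*

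## 2 Preliminaries

A *scheme* is an isotone map $\alpha:P\to\mathcal A$, where $P$ is a finite poset and $\mathcal A$ is the lattice of initial sets of a nonempty finite set split into linearly ordered blocks. Products of schemes are schemes. The scheme $\alpha_f$ of a firm $f$ with a given ranking is the projection $(X,Y)\mapsto X$ of its poset of states.

Borrowing a term from [17], we call $\alpha$ *universal* if every isotone $g:P\to\mathcal A$ has a *coincidence* with $\alpha$, that is, an element $s$ with $g(s)=\alpha(s)$. We shall use the fact that the least fixed point of an isotone self-map of a finite lattice depends isotonically on the map.

**Lemma 2.1** *For any scheme $\alpha:P\to\mathcal A$, the following statements hold:*

- (i) *If $\alpha\circ\varphi$ is universal for some isotone $\varphi$, then so is $\alpha$;*
- (ii) *If $\alpha$ is universal, then so is $\alpha\times\mathrm{id}_{\mathcal A'}$ for every $\mathcal A'$; and*
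- (iii) *If $P\subseteq\mathcal A\times 2^O$ and $\alpha$ is the projection, then $\alpha$ is universal if and only if, for every isotone $g:2^O\to\mathcal A$, some $(X,Y)\in P$ satisfies $X=g(Y)$.*

**Proof.** For (i), apply universality to $g\circ\varphi$.

For (ii), let $(g,g'):P\times\mathcal A'\to\mathcal A\times\mathcal A'$ be isotone, and let $\mu(s)$ be the least fixed point of $g'(s,\cdot)$. A coincidence $s$ of $\alpha$ with $s\mapsto g(s,\mu(s))$ gives the coincidence $(s,\mu(s))$.

In (iii), necessity is clear. For sufficiency, extend an isotone $g_0:P\to\mathcal A$ to $\mathcal A\times2^O$ by $g_0(X,Y)=\bigcup\{g_0(s):s\in P,\ s\le(X,Y)\}$. Let $g(Y)$ be the least fixed point of $g_0(\cdot,Y)$. Any $(X,Y)\in P$ with $X=g(Y)$ is a coincidence of $g_0$ with $\alpha$. ∎

The system (1.1)–(1.2) makes sense for every scheme, with $\alpha(s)$ in place of the first coordinate of $s$. So we may speak of $p$-essential schemes. Let us interpret this condition.

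Let $|P|$ be the order complex of $P$, whose simplices are the chains. Let $Q\subseteq\mathbb R^d$ be the convex hull of the incidence vectors of the members of $\mathcal A$. It is a product of simplices, one for each block, and the chains of $\mathcal A$ triangulate it [23]. An isotone map $g:P\to\mathcal A$ extends affinely over each simplex to a map $\bar g:|P|\to Q$.

Each facet of $Q$ is obtained by excluding one initial segment of one block. Hence $\bar\alpha^{-1}(\partial Q)$ is the subcomplex of non-spanning chains, and (1.1) says that $\lambda$ is a cycle relative to this subcomplex. The image of such a cycle is a multiple of the fundamental cycle of $(Q,\partial Q)$, and up to sign this multiple is the left side of (1.2). Therefore $\alpha$ is $p$-essential if and only if
$$\bar\alpha_*:H_d(|P|,\bar\alpha^{-1}(\partial Q);GF(p))\to H_d(Q,\partial Q;GF(p))\tag{2.1}$$
is nonzero. In particular, the choice of $X_0,\dots,X_d$ is immaterial.

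**Lemma 2.2** *For any prime $p$, the following statements hold:*

- (i) *$\mathrm{id}_{\mathcal A}$ is $p$-essential, and if $\alpha\circ\varphi$ is $p$-essential for some isotone $\varphi$, then so is $\alpha$;*
- (ii) *A product of $p$-essential schemes is $p$-essential; and*
- (iii) *Every $p$-essential scheme is universal.*

**Proof.** Statement (i) is immediate from (2.1).

To prove (ii), recall that the projections induce a homeomorphism $|P\times P'|\to|P|\times|P'|$ (see [3]). It turns the extension of $\alpha\times\alpha'$ into $\bar\alpha\times\bar\alpha'$. Take classes that $\bar\alpha$ and $\bar\alpha'$ send to the fundamental classes of $Q$ and $Q'$. Their cross product is sent to the fundamental class of $Q\times Q'$.

To prove (iii), let $g:P\to\mathcal A$ be isotone, and suppose first that $\bar g(z)\ne\bar\alpha(z)$ for all $z$. Identify $Q$ with a round ball, and let $\rho(z)$ be the point at which the ray from $\bar g(z)$ through $\bar\alpha(z)$ leaves the ball. Then $\rho$ is continuous, maps into $\partial Q$, and agrees with $\bar\alpha$ on $\bar\alpha^{-1}(\partial Q)$. The straight-line homotopy from $\bar\alpha$ to $\rho$ shows that (2.1) is zero, a contradiction.

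So $\bar g(z)=\bar\alpha(z)$ for some $z$. Write $z$ as a positive convex combination of a chain, with least element $s$. As $g$ is isotone, $g(s)$ is the set of coordinates at which $\bar g(z)$ equals $1$. The same holds for $\alpha$. Hence $g(s)=\alpha(s)$. ∎

We now return to firms. For initial sets $X\subseteq X'$, the definition of $Y$ gives the following test.

(2.2) $Y(X,M)\subseteq Y(X',M')$ holds unless some worker has the same nonempty segment in $X$ and $X'$, is unmatched by $M$, and is matched by $M'$.

**Lemma 2.3** *Every substitutable firm is persistent, every persistent firm is monotone, and every monotone firm is $p$-essential for all $p$.*

**Proof.** The first assertion is clear, and the last follows from Lemma 2.2(i).

Let $f$ be persistent, and fix a ranking and an initial set $X$. Starting with no offers, let unmatched workers offer their next edges in $X$ for as long as possible. By persistence, if two workers can move, then either can still move after the other has done so. Hence the final set of offers does not depend on the order of the moves. The choice $M_X$ of $f$ from this set is $X$-stable, since the set contains $D(X,M_X)$.

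For $X\subseteq X'$, a run for $X$ can be continued to a run for $X'$. A worker who is unmatched by $M_X$ and has the same segment in $X'$ makes no further offer, and so stays unmatched. By (2.2), $f$ is monotone. ∎

For disjoint sets $I,O$ and an isotone $g:2^I\to2^O$, let $H(g)$ be a firm with edge set $I\cup O$, no parallel edges, and choice
$$C(x\cup z)=x\cup(z-g(x))\qquad(x\subseteq I,\ z\subseteq O).\tag{2.3}$$
This choice results from ranking the sets $x\cup z$ first by $|x|$ and then by $|z-g(x)|-|z\cap g(x)|$, with larger values better and remaining ties broken arbitrarily. The firm $H(g)$ is substitutable.

**Lemma 2.4** *For firms $f_1,\dots,f_r$, the following statements are equivalent:*

- (i) *the list $(f_1,\dots,f_r)$ is safe;*
- (ii) *every market formed by $f_1,\dots,f_r$ and monotone firms has a stable matching; and*
- (iii) *$\alpha_{f_1}\times\dots\times\alpha_{f_r}$ is universal for all rankings.*

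**Proof.** Lemma 2.3 gives (ii)⇒(i).

To prove (iii)⇒(ii), rank the blocks by the preferences of the workers. By Lemma 2.1(i) and (ii), the product of the schemes of all firms in the market is universal. Write a tuple of states as $(X,Y)$, where $X=\bigcup_f X_f$ and $Y=\bigcup_f Y_f$, and put
$$g(Y)=\{e\in E:\text{ every edge that the worker of } e\text{ strictly prefers to } e\text{ lies in }Y\}.$$
This map is isotone, and $g(Y)$ is initial at every firm. So $X=g(Y)$ for some tuple of states. Let $M_f$ be an $X_f$-stable matching with $Y_f=Y(X_f,M_f)$, and let $M=\bigcup_f M_f$.

For a worker $w$, the set $X\cap\delta(w)$ is an initial segment of $\prec_w$, and only its last edge can lie outside $Y$. Each $M_f$ that matches $w$ accounts for one edge of $(X-Y)\cap\delta(w)$. Hence $M$ is a matching. If $w$ is unmatched, then $X\cap\delta(w)\subseteq Y$, and $X=g(Y)$ forces $\delta(w)\subseteq X$. If $w$ is matched, then all edges that it weakly prefers to its own edge lie in $X$. Thus $M_f\subseteq D(\delta(f),M)\subseteq D(X_f,M_f)$ for every $f$, and $M$ is stable.

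To prove (i)⇒(iii), suppose that (iii) fails for some rankings. Give the firms disjoint sets of workers, and let $E_0=\bigcup_i\delta(f_i)$. By Lemma 2.1(iii), there is an isotone map $g$ from $2^{E_0}$ to the initial sets such that $X\ne g(Y)$ for every tuple of states $(X,Y)$. We enlarge the market as follows:

- For each $e\in E_0$, add two workers $a_e$ and $b_e$.
- Add the firm $H=H(g)$, whose edges in $I$ go to the workers $b_e$ and whose edges in $O$ go to the workers $a_e$.
- For each original worker $w$, with edges $e_1\prec\dots\prec e_k$, add unit-demand firms $t_0,\dots,t_k$. The list of $w$ becomes $t_0,e_1,t_1,\dots,e_k,t_k$. The firm $t_i$ chooses the first available worker from the list $a_{e_{i+1}},w,b_{e_i}$, with undefined entries omitted.
- Each $a_e$ prefers $H$ to its unit-demand firm, and each $b_e$ prefers its unit-demand firm to $H$.

Suppose that this market has a stable matching $M$. Let $X$ consist of the edges $e$ such that $a_e$ is not at $H$, and let $Y$ consist of the edges $e$ such that $b_e$ is not at its unit-demand firm. By (2.3), $X=g(Y)$, so $X$ is initial.

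Let $w$ have the segment $e_1,\dots,e_j$ in $X$. For $i<j$, the firm $t_i$ holds $a_{e_{i+1}}$, whereas $t_j$ would accept $w$. So $w$ holds one of $e_1,\dots,e_j$ or is at $t_j$. It follows that $e_i\in Y$ exactly when $i<j$, or when $i=j$ and $w$ is at $t_j$. It also follows that $D(E_0,M)=D(X,M\cap E_0)$. Therefore $(X,Y)$ is a tuple of states, contradicting the choice of $g$. ∎

## 3 Proofs of Theorems

We prepare the proofs with four lemmas. Let $I\ne\emptyset$ and $O$ be disjoint finite sets. A relation $R\subseteq2^I\times2^O$ is *total* if every $x\subseteq I$ is the first coordinate of some pair in $R$. We order $R$ componentwise, and let $\alpha_R:R\to2^I$ be the projection.

**Lemma 3.1** *For every total relation $R\subseteq 2^I\times 2^O$ there is a firm $F(R)$ with edge set $I\cup O\cup\Lambda$, each edge of $I\cup O$ being a block by itself, such that the following statements hold:*

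- (i) *For one ranking, called natural, and every $x\subseteq I$, the $(x\cup O\cup\Lambda)$-stable matchings meet all blocks of $x\cup\Lambda$, and the subsets of $O$ that they omit are exactly the sets $y$ with $(x,y)\in R$; and*
- (ii) *For every ranking there is an isotone map $\varphi$ with $\alpha_{F(R)}\circ\varphi=\alpha_R\times\mathrm{id}_{\mathcal A'}$, where $\mathcal A'$ is the lattice of initial subsets of $O\cup\Lambda$.*

**Proof.** The set $\Lambda$ will act as a combination lock, which opens only when all its edges are offered in the natural order.

Write $R=\{(x_1,y_1),\dots,(x_q,y_q)\}$, and note that $q\ge2$. The edges of $\Lambda$ belong to five workers $u,v,w_0,w_1,w_2$. They are $u_1,u_2$ at $u$, $v_1,v_2$ at $v$, and $c_1,\dots,c_{q+2}$, where $c_i$ is at $w_{i\bmod3}$. The natural ranking orders each block by increasing subscript. Put
$$Z_0=\{u_1,v_1,c_1,c_2,c_3\},\qquad Z_m=\{u_2,v_1,c_m,c_{m+1},c_{m+2}\}\quad(1\le m\le q),$$
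and single out three kinds of matchings in $\Lambda$:

- the *steps* $L_0=Z_0-u_1$, $L_m=Z_m-c_m$ for $1\le m<q$, and $L_q=Z_q-v_1$;
- for $1\le m<q$, the *exits at $m$*, which are the sets $L_m+c_i$ with $i\equiv m\pmod 3$ and $i>m+3$; and
- the *terminals* $T_t=\{u_1,v_2,c_t,c_{t+1},c_{t+2}\}$ for $1\le t\le q$.

Note that $L_m\subset Z_{m+1}$ for $m<q$. For each $x\subseteq I$, the *$x$-order* on the matchings in $\Lambda$ ends, from worse to better, with the list
$$L_0,\ L_1,\ \text{exits at }1,\ L_2,\ \text{exits at }2,\ \dots,\ L_q,\ \text{the } T_t\text{ with }x_t=x\text{ by increasing }t.$$
All unlisted matchings come before $L_0$, and among them larger sets are better. Remaining ties are broken in a fixed way.

Put $y(T_t)=y_t$, and $y(N)=\emptyset$ for every other matching $N\subseteq\Lambda$. The firm $F(R)$ compares matchings $x\cup N\cup z$, with $x\subseteq I$, $N\subseteq\Lambda$ and $z\subseteq O$, lexicographically. It first compares $x$ in a fixed linear order in which supersets are better. It then compares $N$ in the $x$-order, and then prefers a larger value of $|z-y(N)|-|z\cap y(N)|$. Remaining ties are broken arbitrarily. From this definition we obtain

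(1) For $x\subseteq I$, $z\subseteq O$ and initial $X\subseteq\Lambda$, the $(x\cup X\cup z)$-stable matchings are the sets $x\cup N\cup(z-y(N))$ such that $N$ is the best matching of $D(X,N)$ in the $x$-order.

Let us prove (i). Take the natural ranking and $X=\Lambda$, and let $N$ be as in (1). Since $D(\Lambda,N)\supseteq Z_0\supset L_0$, the matching $N$ is listed. If $N$ is $L_m$ or an exit at $m$, with $m<q$, then $D(\Lambda,N)\supseteq Z_{m+1}$ contains the better matching $L_{m+1}$. If $N=L_q$, then $D(\Lambda,N)=\Lambda$ contains a listed terminal, because $R$ is total. So $N=T_t$ with $x_t=x$. Conversely, every such $T_t$ satisfies the condition in (1), because $D(\Lambda,T_t)$ contains no $c_i$ with $i>t+2$. This proves (i).

For (ii), put $B_0=Z_0$ and $B_m=\{u_1,u_2,v_1,c_1,\dots,c_{m+2}\}$ for $1\le m\le q$. We claim that

(2) In every $x$-order, $L_m$ is the best matching in $B_m$, and each exit $L_m+c_i$ is the best matching in $B_m+c_i$.

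Indeed, terminals contain $v_2$, which lies in none of these sets. For $m=0$, all later steps and all exits contain $u_2\notin B_0$. Let $m\ge1$. An exit at $m$ contains exactly one edge outside $B_m$, and is determined by it. A step or exit with index $m'>m$ contains $c_{m'+1}$ and $c_{m'+2}$, so it contains either $c_{m+3}$ or two edges outside $B_m$. Hence (2) holds.

Now fix any ranking. Call an initial set $X\subseteq\Lambda$ *exceptional* if the ranking is natural and $X=\Lambda$. For a non-exceptional $X$, consider the following *run*. Every worker with an edge in $X$ offers its first edge. From then on the firm holds the best matching, in the $x$-order, among all edges offered so far, and an unmatched worker offers its next edge in $X$ for as long as this is possible.

(3) The run does not depend on $x$. At each time at most one worker who has made an offer is unmatched. The run ends in a terminal only if the first offers form that terminal.

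If fewer than five workers make offers, the firm holds all of them and the run ends. So let the five first offers form the set $Z$. If the firm holds $Z$, the run ends. This happens for every $x$ when $Z$ is a terminal, since a terminal contains no step. Otherwise the firm holds a step, as the steps are the only listed matchings with fewer than five edges. Say that the run is at *stage $m$* while the firm holds $L_m$.

For $m<q$, the worker missed by $L_m$ has edges of at most three kinds: those in $B_m$, the edge of $Z_{m+1}-L_m$, and those that form an exit with $L_m$. An edge of the second or third kind lets the firm improve on $L_m$. So a run that starts at stage $m<q$ starts with its offers inside $B_m$. By (2), an offer of the first kind changes nothing. An offer of the second kind begins stage $m+1$ with all offers inside $B_{m+1}$. An offer of the third kind ends the run at an exit. In none of these cases has $v_2$ been offered.

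At stage $q$ only $v$ makes offers, and the firm keeps $L_q$ unless a whole terminal has been offered. Suppose that this happens. Then $u$ has offered both $u_1$ and $u_2$, so $u$ was once unmatched, and the run passed through all stages $0,1,\dots,q$. By induction, stage $m$ began with exactly the offers $B_m$, so there was no offer of the first kind. Thus all edges of $\Lambda$ were offered, in the natural order, and $X$ is exceptional. This contradiction proves (3), because the $x$-orders differ only in the positions of the terminals.

Let $N(X)$ be the final matching of the run. All edges of $D(X,N(X))$ have been offered, so $N(X)$ satisfies the condition in (1) for every $x$. For $(x_t,y_t)\in R$, put $N(t,X)=T_t$ if $X$ is exceptional, and $N(t,X)=N(X)$ otherwise. By (1) and the proof of (i), with $N=N(t,X)$,
$$\varphi((x_t,y_t),X\cup z)=\bigl(x_t\cup X\cup z,\ Y(X,N)\cup(z\cap y(N))\bigr)$$
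is a state of $F(R)$. It remains to show that $\varphi$ is isotone.

Let $X\subseteq X'$, and let $w$ be a worker with the same nonempty segment in both sets who is unmatched by $N(t,X)$. Then $X$ is not exceptional. Neither is $X'$: under the natural ranking the worker missed at each stage has a next edge, so the run for $X$ stops at a worker with an edge outside $X$. By (3), the run for $X'$ is the same as the run for $X$, and $w$ stays unmatched. By (2.2), the part $Y(X,N)$ is isotone.

Finally, consider $y(N(t,X))$. Under the natural ranking it equals $y_t$ for $X=\Lambda$, and is empty otherwise. If the five first choices form a terminal $Z$, it equals $y(Z)$ for $X\supseteq Z$, and is empty otherwise. For all other rankings it is always empty, by (3). In each case it is isotone, and (ii) follows. ∎

**Lemma 3.2** *Let $f_1,\dots,f_k$ be firms, where $k\ge0$, and let $R_1,\dots,R_r$ be total relations. The list $(f_1,\dots,f_k,F(R_1),\dots,F(R_r))$ is safe if and only if*
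$$\alpha_{f_1}\times\dots\times\alpha_{f_k}\times\alpha_{R_1}\times\dots\times\alpha_{R_r}\tag{3.1}$$
*is universal for all rankings of $f_1,\dots,f_k$. Moreover, $F(R)$ is $p$-essential whenever $\alpha_R$ is.*

**Proof.** Sufficiency follows from Lemmas 3.1(ii), 2.1 and 2.4. The last assertion follows from Lemmas 3.1(ii) and 2.2.

Suppose that an isotone map $g$ has no coincidence with (3.1). Give each $F(R_i)$ its natural ranking. Let $U$ consist of the tuples of states in which, for each $i$, the first coordinate at $F(R_i)$ contains all of its edges in $O\cup\Lambda$. The set $U$ is closed upward, and Lemma 3.1(i) identifies it, as a poset, with the domain of (3.1).

Define $\tilde g$ on all tuples of states as follows. Its value always contains all edges in the sets $O\cup\Lambda$. On the remaining edges, it agrees with $g$ on $U$ and is empty outside $U$. Then $\tilde g$ is isotone. A coincidence of $\tilde g$ would lie in $U$ and would be a coincidence of $g$. By Lemma 2.4, the list is not safe. ∎

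We now construct the relations. Let $I$ be a set of $k\ge2$ colors, and let $K$ be a finite simplicial complex with vertex set $O$. Let $S$ be a subcomplex that triangulates a $(k-2)$-sphere. Let $\theta$ be a coloring of the vertices of $S$ that defines a simplicial map of degree $\pm1$ onto the boundary of the simplex on $I$. We regard $K$ and $S$ as their posets of nonempty faces, and put
$$R(K,S,\theta)=\{(\emptyset,\sigma),(I,\sigma):\sigma\in K\}\cup\{(\theta(\sigma),\sigma):\sigma\in S\}.$$
This relation is total.

**Lemma 3.3** *If the fundamental cycle of $S$ bounds in $K$ over $GF(p)$, then $\alpha_{R}$ is $p$-essential for $R=R(K,S,\theta)$.*

**Proof.** Work in the order complexes, which are the barycentric subdivisions of $K$ and $S$. Let $\gamma$ be the fundamental cycle of $S$ (for $k=2$, the difference of its two points), and let $\partial\kappa=\gamma$. Identify $(0,\sigma)$, $(1,\sigma)$ and $(2,\sigma)$ with $(\emptyset,\sigma)$, $(\theta(\sigma),\sigma)$ and $(I,\sigma)$, respectively. Using the usual shuffle product of simplicial chains, define the $k$-chain
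$$\lambda=[0,1,2]\times\gamma-[0,2]\times\kappa$$
of $|R|$. Its boundary is
$$\partial\lambda=([0,1]+[1,2])\times\gamma-([2]-[0])\times\kappa.$$
A chain in $R$ is spanning only if both $\emptyset$ and $I$ occur among its first coordinates. No simplex of $\partial\lambda$ has this property, so (1.1) holds.

All simplices of $[0,2]\times\kappa$ have repeated first coordinates. For a simplex $\sigma_1\subset\dots\subset\sigma_{k-1}$ of $\gamma$, the only shuffle that can have distinct first coordinates is
$$(0,\sigma_1),(1,\sigma_1),\dots,(1,\sigma_{k-1}),(2,\sigma_{k-1}),$$
and its sign does not depend on the simplex. So the left side of (1.2) is $\pm\deg\theta=\pm1$. Thus $\lambda$ or $-\lambda$ solves the system. ∎

For $n\ge1$, let $K_n$ be the mapping cylinder of the map $z\mapsto z^n$ of the circle. That is, $K_n$ is an annulus, one boundary circle of which is wrapped $n$ times around a circle. Let $S_n$ be the other boundary circle, identified with the unit circle in $\mathbb C$. The space $K_n$ retracts by deformation onto the wrapped circle, and the restriction $H^1(K_n;\mathbb Z)\to H^1(S_n;\mathbb Z)$ is multiplication by $n$. Hence
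$$H^2(K_n,S_n;\mathbb Z)\cong\mathbb Z/n,\tag{3.2}$$
and $S_n$ bounds in $K_n$ over $GF(p)$ whenever $p$ divides $n$.

Define $\chi:\mathbb C\to\mathbb Z/3$ by $\chi(z)=j$ if $2\pi j/3\le\arg z<2\pi(j+1)/3$, and $\chi(0)=0$. Triangulate $K_n$ so that $S_n$ is a subcomplex with a vertex in each of the three sectors. Put $R_n=R(K_n,S_n,\chi+1)$, with $I=\mathbb Z/3$. This relation depends on the triangulation.

**Lemma 3.4** *If $\gcd(n_1,\dots,n_r)=1$ and the triangulations are sufficiently fine, then $\alpha_{R_{n_1}}\times\dots\times\alpha_{R_{n_r}}$ is not universal.*

**Proof.** Let $K=K_{n_1}\times\dots\times K_{n_r}$, and let $L$ consist of the points $z\in K$ with $z_i\in S_{n_i}$ for some $i$. The complex $K$ has dimension $2r$. In the top degree, the cohomology of a tensor product of cochain complexes is the tensor product of their top cohomology groups. So (3.2) gives
$$H^{2r}(K,L;\mathbb Z)\cong\mathbb Z/n_1\otimes\dots\otimes\mathbb Z/n_r=0.$$

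Extend each inclusion $S_{n_i}\subset\mathbb C$ to a continuous map $K_{n_i}\to\mathbb C$. The product of these maps sends $L$ into $\mathbb C^r-\{0\}$, which is homotopy equivalent to a $(2r-1)$-sphere. The only obstruction to extending this map from $L$ to $K$ lies in $H^{2r}(K,L;\mathbb Z)$ (see Corollary 4.73 in [11]). Hence

(1) There are continuous maps $h_1,\dots,h_r:K\to\mathbb C$ without a common zero, such that $h_i(z)=z_i$ whenever $z_i\in S_{n_i}$.

Choose $\epsilon>0$ with $\max_i|h_i|\ge\epsilon$ on $K$. Let the triangulations be so fine that each $h_i$ varies by less than $\epsilon/2$ on each cell $\sigma=\sigma_1\times\dots\times\sigma_r$. Put
$$g_i(\sigma)=\{\chi(h_i(v)):v\text{ is a vertex of }\sigma\}.$$
The map $g=(g_1,\dots,g_r)$ is isotone. We claim that

(2) For every cell $\sigma$ there is an $i$ with $(g_i(\sigma),\sigma_i)\notin R_{n_i}$.

Choose $i$ such that $|h_i|\ge\epsilon$ at some point of $\sigma$. Then $h_i(\sigma)$ avoids $0$ and lies in a sector of angle $\pi/3$, so $g_i(\sigma)$ has one or two elements. This proves (2) unless $\sigma_i$ is a face of $S_{n_i}$. In that case $g_i(\sigma)=\chi(\sigma_i)$ by (1). This set differs from $\chi(\sigma_i)+1$, because no proper nonempty subset of $\mathbb Z/3$ is invariant under adding $1$. So (2) holds, and $g$ has no coincidence with the product scheme. ∎

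**Proof of Theorem 1.4.** By Lemma 2.3, $\mathfrak D_p$ contains all monotone firms, and in particular all substitutable ones. By Lemma 2.2(ii) and (iii) and Lemma 2.4, every finite list of firms from $\mathfrak D_p$ is safe. So $\mathfrak D_p$ is an existence domain.

Given $n_1,\dots,n_r$, choose triangulations so fine that Lemma 3.4 applies to each of the finitely many subfamilies with greatest common divisor $1$. Put $f_j=F(R_{n_j})$. If a prime $p$ divides $n_j$, then $f_j\in\mathfrak D_p$ by Lemmas 3.3 and 3.2. This gives (i)⇒(ii). The first paragraph gives (ii)⇒(iii), and (iii)⇒(iv) holds by definition. Lemmas 3.4 and 3.2 give (iv)⇒(i). ∎

**Proof of Corollary 1.5.** A market has finitely many firms, so the union of a chain of existence domains is an existence domain. Hence every existence domain lies in a maximal one. Apply Theorem 1.4 to distinct primes $p_1,\dots,p_r$. Its proof gives firms $f_j\in\mathfrak D_{p_j}$, no two of which lie in a common existence domain. As $r$ and the primes are arbitrary, all assertions follow. ∎

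**Proof of Theorem 1.6.** Lemma 2.4 gives (i)⇒(ii), and (ii)⇒(iii) is trivial.

Suppose that $f$ is not monotone, and fix a ranking that shows this. Let $\mathcal A$ and $\mathcal S$ be its initial sets and its states. With $I$ and $O$ two copies of $\delta(f)$, define the dual relation
$$R=\{(Y,X):Y\subseteq\delta(f),\ X\in\mathcal A,\ (X,Y)\notin\mathcal S\}.$$
By the choice of the ranking, for every isotone $g:2^O\to2^I$ there is an $X\in\mathcal A$ with $(X,g(X))\notin\mathcal S$, that is, with $(g(X),X)\in R$. Taking $g$ constant shows that $R$ is total. By Lemma 2.1(iii), $\alpha_R$ is universal. So $f'=F(R)$ is safe by Lemma 3.2.

On the other hand, the map $((X,Y),(Y',X'))\mapsto(X',Y)$ is isotone on $\mathcal S\times R$. A coincidence of it with $\alpha_f\times\alpha_R$ would have $X=X'$ and $Y=Y'$, which the definition of $R$ excludes. By Lemma 3.2, the pair $(f,f')$ is not safe. This proves (iii)⇒(i). ∎

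**Proof of Theorem 1.7.** Let $K$ be the path with vertices $0,*,1$ in this order, let $S$ consist of its two ends, and color each end by its own name. Put $R=R(K,S,\theta)$ and $f^*=F(R)$. By Lemmas 3.3 and 3.2, $f^*\in\mathfrak D_p$ for every $p$. Observe that

(1) If $(x,\sigma)\in R$ and $x$ is $\{0\}$ or $\{1\}$, then $\sigma=x$.

If $f^*$ were monotone, then Lemma 3.1(i) would give an isotone map $x\mapsto\sigma(x)$ with $(x,\sigma(x))\in R$. The nonempty face $\sigma(\emptyset)$ would lie in both $\{0\}$ and $\{1\}$. So $f^*$ is not monotone.

We reduce from the problem Pure-Circuit, which Deligkas, Fearnley, Hollender and Melissourgos [6] proved to be PPAD-complete. An instance has nodes and gates, each node being an output of exactly one gate. The task is to give each node a value in $\{0,1,\bot\}$ subject to two rules:

- The output of a NOR gate is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
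- At least one of the two outputs of a PURIFY gate lies in $\{0,1\}$, and both equal the input if the input lies in $\{0,1\}$.

With each node $a$ associate a pair $(x_a,\sigma_a)\in R$. The value of $a$ is $0$ if $\sigma_a=\{0\}$, is $1$ if $\sigma_a=\{1\}$, and is $\bot$ otherwise. For a NOR gate with inputs $a,b$ and output $c$, require
$$0\in x_c\iff1\in\sigma_a\cup\sigma_b,\qquad 1\in x_c\iff0\in\sigma_a\cap\sigma_b.$$
For a PURIFY gate with input $a$ and outputs $b,c$, require
$$0\in x_b\iff0\in\sigma_a,\qquad 1\in x_b\iff\sigma_a\cap\{*,1\}\ne\emptyset,$$
$$0\in x_c\iff\sigma_a\cap\{0,*\}\ne\emptyset,\qquad 1\in x_c\iff1\in\sigma_a.$$
By (1), these requirements imply both rules. For a PURIFY gate, note that $b$ can be $\bot$ only if $\sigma_a=\{0,*\}$, and $c$ can be $\bot$ only if $\sigma_a=\{*,1\}$.

The requirements compute the sets $x_a$ from the sets $\sigma_a$ by a circuit of linear size with AND, OR and copy gates. Replace each of these gates $g$ by the firm $H(g)$, which has three edges. Replace each node by a copy of $f^*$, whose five lock workers have the natural preferences and no other edges. Replace each wire by a worker who ranks first its edge in the set $O$ of the producing firm, and second its edge in the set $I$ of the consuming firm, if there is one.

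In a stable matching, give a wire the value $1$ if its worker does not hold its first choice. By (2.3), every gate is evaluated correctly. By Lemma 3.1(i), the wires at each copy of $f^*$ form a pair in $R$. So every stable matching yields a solution of the given instance. ∎
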